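# Online Learning Algorithms Cannot Beat Their Worst-Case Rate on Noisy Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unregularized online learning in a reproducing kernel Hilbert space converges at the rate $T^{-\beta/(\beta+1)}\log T$ when the approximation error is $O(\lambda^\beta)$. We prove a converse for each individual distribution. If the labels are noisy and $0<\beta<1$, then the rate $T^{-\beta/(\beta+1)}$, attained with any step-size sequence, forces the approximation error to be $O(\lambda^\beta)$. This remains true if the step sizes depend on past data and the rate holds only with positive probability. For the least squares, logistic and squared hinge losses, the result covers every distribution whose labels are not deterministic. For the hinge loss, it covers every distribution whose conditional probability is not confined to $\{0,1/2,1\}$. Hence the capacity-independent exponent is exact on every such problem, however small the capacity of the kernel. When the learning curve is measured in root mean square, the direct and converse results match with no logarithmic factor.**

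***Index Terms*—Approximation error, converse theorem, learning theory, online learning, reproducing kernel Hilbert space (RKHS).**

## I. Introduction

Let $X$ be a separable metric space, $Y\subseteq\mathbb R$ a Borel set, and $\rho$ a Borel probability measure on $X\times Y$ with marginal $\rho_X$. A loss $V:Y\times\mathbb R\to\mathbb R_+$, convex in its second variable, defines the generalization error and its excess,
$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal A(f)=\mathcal E(f)-\mathcal E^*,$$
where $\mathcal E^*$ is the infimum of $\mathcal E$ over measurable functions.

Kernel methods seek a predictor in the RKHS $\mathcal H_K$ of a kernel $K$, using independent examples $z_t=(x_t,y_t)$ drawn from $\rho$. The standard batch method is Tikhonov regularization,
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^TV(y_t,f(x_t))+\lambda\|f\|_K^2\Big\}.\tag{1}$$
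Its online counterpart processes one example at a time. Write $K_x=K(x,\cdot)$, and let $V'$ be the left derivative of $V$ in its second variable.

*Definition 1:* Given step sizes $\eta_t\ge0$, the *unregularized online learning algorithm* starts from $f_1=0$ and sets
$$f_{t+1}=f_t-\eta_tV'(y_t,f_t(x_t))K_{x_t}.\tag{2}$$
Its *learning curve* is $\varepsilon_t=\mathbb E\,\mathcal A(f_t)$.

Both methods are analyzed through the approximation error
$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal A(f)+\lambda\|f\|_K^2\}.$$
Lin and Zhou [1] proved, for a large class of losses, that the condition
$$\mathcal D(\lambda)=O(\lambda^\beta)\quad\text{as }\lambda\to0\tag{3}$$
gives $\varepsilon_T=O(T^{-\beta/(\beta+1)}\log T)$ with step sizes of order $t^{-\beta/(\beta+1)}$. Apart from the logarithm, this is the capacity-independent rate of (1). They suggested that capacity assumptions might lead to sharper rates.

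We ask the reverse question. Fix the distribution and the kernel, and allow the step sizes to be tuned to both. *If (2) converges at a given rate, what must be true of $\mathcal D$?* A minimax lower bound does not answer this, since it concerns only the hardest distributions. One might expect a favorable kernel or distribution to compensate for a large approximation error, as it does for (1).

We show that on noisy data no such compensation occurs: for $\beta<1$, condition (3) is necessary for the rate $T^{-\beta/(\beta+1)}$. The proof has two steps. First, a one-dimensional test function shows that a small learning curve forces small step sizes. Second, small steps and small errors keep the iterates in a slowly growing ball of $\mathcal H_K$, so the iterates themselves witness (3).

Section II contains the assumptions, results and examples, and Section III compares them with earlier work. The theorems are proved in Section IV from lemmas whose proofs are in the Appendix.

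## II. Main Results

### A. Assumptions on the Kernel and Loss Function

We always assume that $K$ is continuous, that $0<K(x,x)\le\kappa^2$ on $X$, and that $\sup_{y\in Y}V(y,0)<\infty$. The loss obeys Assumption 1.b of [1].

*Assumption 1:* There are $a_V,b_V\ge0$ such that $|V'(y,a)|^2\le a_VV(y,a)+b_V$ for all $y\in Y$ and $a\in\mathbb R$.

For bounded $Y$, this holds for the logistic loss and for the losses $|y-a|^p$ and $(1-ya)_+^p$ with $1\le p\le2$. One may take $b_V=0$ for the logistic loss and for $p=2$. We put
$$\Gamma=\kappa^2\max\{a_V,1\},\qquad \nu=\mathcal E^*+b_V .$$

### B. Assumption on the Noise

The conditional excess error is
$$\psi_x(a)=\int V(y,a)\,d\rho(y|x)-\inf_{a'\in\mathbb R}\int V(y,a')\,d\rho(y|x),$$
so that $\mathcal A(f)=\int\psi_x(f(x))\,d\rho_X$. Its left derivative is denoted by $\psi_x'$, and $0^0=1$.

*Assumption 2:* There are $\alpha\in[0,1/2]$, $L\ge1$, a set $X_0$ with $\rho_X(X_0)>0$, and a bounded measurable function $f_*$ on $X_0$ such that, for all $a\in\mathbb R$,
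$$|\psi_x'(a)|\le L\big(\psi_x(a)^\alpha+\psi_x(a)\big),\qquad x\in X,\tag{4}$$
$$|a-f_*(x)|\le L\big(\psi_x(a)^{1-\alpha}+\psi_x(a)\big),\qquad x\in X_0,\tag{5}$$
$$\rho\big(|V'(y,a)|\ge1/L\ \big|\ x\big)\ge1/L,\qquad x\in X_0.\tag{6}$$

The set $X_0$ may have arbitrarily small measure. For the most common losses, the assumption asks only that some label noise be present. In the following proposition $Y$ is bounded, $Y=\{-1,1\}$ for classification losses, and $f_\rho(x)=\mathbb E[y|x]$.

*Proposition 1:* Assumption 2 holds in each of these cases.

1) $V$ is the least squares, logistic or squared hinge loss, and $y$ is not almost surely a function of $x$.
2) $V$ is the hinge loss, and $0<|f_\rho(x)|<1$ with positive probability.
3) $V=(1-ya)_+^p$ with $1<p<2$, and $\sup_x|f_\rho(x)|<1$.
4) $V=|y-a|^p$ with $1\le p<2$, and the conditional distributions have uniformly bounded densities. For $p=1$, we also require a $\delta>0$ such that, for $x$ in a set of positive measure, the density is at least $\delta$ within distance $\delta$ of the median.

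### C. Stating Main Results

Define
$$\mathcal B(T)=\inf_{\lambda>0}\Big\{\mathcal D(\lambda)+\frac1{\lambda T}\Big\}=\inf_{f\in\mathcal H_K}\Big\{\mathcal A(f)+\frac{2\|f\|_K}{\sqrt T}\Big\}.\tag{7}$$
Up to a constant, this is the classical capacity-independent *upper* bound for (1) with a Lipschitz loss [2, Ch. 13]. Our first result turns it into a *lower* bound for (2). Let $I_k=\{2^k,\dots,2^{k+1}-1\}$ for $k\ge0$, and set
$$Q_k=\Big(\sum_{t\in I_k}\varepsilon_t^2\Big)^{1/2},\qquad \mathcal M(T)=\Big(\frac1T\sum_{t=1}^T\varepsilon_t^2\Big)^{1/2}.$$

*Theorem 1:* Under Assumptions 1 and 2, let $\bar\eta>0$. There is a constant $C$, depending only on $\rho,V,K$ and $\bar\eta$, such that for all deterministic step sizes in $[0,\bar\eta]$ and all $T\ge1$,
$$\mathcal B(T)\le\frac C{\sqrt T}\sum_{k:\,I_k\subseteq[1,T]}Q_k\le C\sqrt{\log_2(T+1)}\;\mathcal M(T).\tag{8}$$

For rates polynomially slower than $T^{-1/2}$, the logarithm disappears and we obtain a characterization.

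*Theorem 2:* Let $\{\omega_t\}$ be positive and nonincreasing, with $t^\gamma\omega_t$ nondecreasing for some $\gamma\in[0,1/2)$. Under Assumptions 1 and 2, the following are equivalent.

1) $\mathcal B(T)=O(\omega_T)$.
2) $\mathcal M(T)=O(\omega_T)$ for some bounded deterministic step-size sequence.
3) $\mathcal M(T)=O(\omega_T)$ for $\eta_t=\eta_1\omega_t/\omega_1$, whenever $0<\eta_1\le1/(12\Gamma)$.

If $\omega_t=t^{-\beta/(\beta+1)}$ with $0<\beta<1$, each statement is equivalent to (3).

Next we let the step sizes depend on the data. Let $\{\mathcal F_t\}$ be a filtration such that $z_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. A *step-size rule* is any sequence of $\mathcal F_t$-measurable variables $\eta_t\in[0,\infty)$. It may use the past examples, an independent validation sample, randomization, and full knowledge of $\rho$.

*Theorem 3:* Under Assumptions 1 and 2, let $\{\omega_t\}\subset(0,1]$ be deterministic and nonincreasing. If some step-size rule gives $\mathcal A(f_t)=O(\omega_t)$ with positive probability, then
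$$\mathcal B(T)=O\Big(\frac1{\sqrt T}\sum_{t=1}^T\frac{\omega_t}{\sqrt t}\Big).$$

*Corollary 4:* Under Assumptions 1 and 2, the following hold almost surely for every step-size rule.

1) If $0<\beta<1$ and (3) fails, then $\limsup_TT^{\beta/(\beta+1)}\mathcal A(f_T)=\infty$.
2) If no $f\in\mathcal H_K$ has $\mathcal A(f)=0$, then $\limsup_T\sqrt T(\log T)^2\mathcal A(f_T)=\infty$.

For deterministic step sizes, bounded or not, both statements also hold with $\varepsilon_T$ in place of $\mathcal A(f_T)$.

For polynomial step sizes that decay fast enough, no noise assumption is needed.

*Theorem 5:* Under Assumption 1, let $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<1$ and $0<\eta_1\le1/(12\Gamma)$. Let $0<\beta<1$, and suppose that $\theta>\beta/(\beta+1)$ or $\nu=0$. Then $\varepsilon_T=O(T^{-(1-\theta)\beta})$ if and only if (3) holds.

Let $\beta_*$ be the supremum of those $\beta\in[0,1]$ for which (3) holds. The *exponent* of a deterministic step-size sequence is the supremum of those $r$ for which $\varepsilon_T=O(T^{-r})$.

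*Corollary 6:* Suppose that Assumption 1 holds and $\beta_*<1$.

1) Under Assumption 2, the step sizes $\eta_1t^{-\theta}$ with $0<\eta_1\le1/(12\Gamma)$ have exponent exactly $\min\{\theta,(1-\theta)\beta_*\}$, for every $\theta\in(0,1)$. The supremum of the exponents of all sequences is $\beta_*/(\beta_*+1)$.
2) If $\nu=0$, the supremum of the exponents of all bounded sequences is $\beta_*$.

For the least squares, logistic and squared hinge losses, these two cases exhaust all distributions with $\beta_*<1$. The best exponent thus depends only on $\beta_*$ and on whether the labels are deterministic.

### D. Examples

*Example 1 (support vector machines):* Take the hinge loss and a Gaussian kernel on $\mathbb R^d$. Suppose that $\rho_X$ has a density and that $0<|f_\rho|<1$ with positive probability. A function with zero excess error equals $1$, or equals $-1$, on a set of positive Lebesgue measure. No member of $\mathcal H_K$ does so, because its members are real analytic and vanish at infinity. By Corollary 4, no step-size rule achieves a rate $T^{-r}$ with $r>1/2$ on any such distribution.

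*Example 2 (batch learning is faster):* Take the least squares loss with bounded noisy labels, and let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. Suppose that $\operatorname{tr}(L_K(L_K+\lambda)^{-1})=O(\lambda^{-\zeta})$ with $0<\zeta<1$. We use two known facts.

- If $f_\rho$ is in the range of $L_K^{\beta/2}$ with $1-\zeta<\beta\le1$, then (1) with $\lambda=T^{-1/(\beta+\zeta)}$ has excess error at most $CT^{-\beta/(\beta+\zeta)}$ times a fixed power of $\log(6/\delta)$, with probability at least $1-\delta$ [3].
- This range condition holds for all $0<\beta<\beta_*$ [4, Ch. 4].

Now let $\beta_*>1-\zeta$, and suppose that no $f\in\mathcal H_K$ has $\mathcal A(f)=0$. By the Borel–Cantelli lemma, batch learning almost surely attains every exponent below $\beta_*/(\beta_*+\zeta)$. By Corollary 4, online learning attains none above $\beta_*/(\beta_*+1)$.

For instance, let $x$ be uniform on $[0,1]$, let $K(x,x')=e^{-(x-x')^2}$, and let $y$ be uniform on $\{0,2\}$, independently of $x$. The target is the constant $1$, which is not in $\mathcal H_K$. The functions $\sqrt{2^j/j!}\,x^je^{-x^2}$ are orthonormal in $\mathcal H_K$. Hence $e^{-x^2}\sum_{j\le N}x^{2j}/j!$ has squared norm at most $N+1$, and it is uniformly within $1/N!$ of the target. Thus $\beta_*=1$, and every $\zeta>0$ is admissible because $K$ is infinitely differentiable. Batch learning attains every exponent below $1$, while no step-size rule exceeds $1/2$.

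*Example 3 (the endpoint):* Let $X=\{1,2\}$ with the uniform measure, let $K$ be the identity matrix, and take the logistic loss. Let $y=1$ at $x=1$, and let $y$ be a fair sign at $x=2$. We show in the Appendix that $\mathcal B(T)\ge cT^{-1/2}\log T$ for some $c>0$, while $\eta_t=t^{-1/2}$ gives $\varepsilon_T=O(T^{-1/2})$. So both inequalities in (8) are sharp in order, and the converse fails at $\beta=1$.

## III. Related Work and Discussion

For general convex losses, lower bounds on rates have come from constructing hard problems. This is the case for the minimax bounds of [5] and the last-iterate bounds of [6]. Kornowski and Shamir [7] recently showed that $\sqrt{\log T/T}$ is the best worst-case rate of a horizon-free schedule for Lipschitz convex optimization. Ou, Paudice and Wang [8] constructed objectives that give almost sure lower bounds against all predictable step sizes. These works use the same conflict as we do: steps must be large to make progress and small to control fluctuations. Our bounds differ in the quantifier. They hold for *every* problem satisfying Assumptions 1 and 2, at a rate determined by its own approximation error.

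For least squares, the recursion is linear and has an exact bias–variance decomposition. Ge et al. [9] used this to exhibit problems on which no horizon-free schedule keeps the last iterate minimax optimal. Wu et al. [10] proved problem-dependent upper and lower bounds for particular schedules, under moment conditions on the inputs. That decomposition is unavailable for the hinge and logistic losses.

Beyond least squares, Lei, Shi and Guo [11] gave a necessary condition on the step sizes for the convergence of (2). Lei and Zhou [12] characterized the convergent step sizes for online mirror descent, separating positive from zero variance. Corollary 6 is a quantitative dichotomy of that kind for problems with no minimizer in $\mathcal H_K$. We know of no earlier result that deduces (3) from the convergence of (2) for a nonquadratic loss.

Deducing regularity from a rate by dyadic telescoping is Bernstein's method in approximation theory [13, Ch. 7]. Converse theorems are also known for linear regularization [14], for deterministic flows of monotone operators [15], and, under the name of maxisets, for statistical estimators [16]. There the approximation scheme is fixed. Here the step sizes are arbitrary and must first be bounded in terms of the learning curve. Lemmas 2 and 3 do this, by a nonstationary inequality in the spirit of the fluctuation–dissipation identities of [17].

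The use of an earlier iterate as comparator comes from [18] and [1]. Lemma 4 combines it with a level-set argument of John–Nirenberg type [19]. The direct half of Theorem 5 is a minor refinement of [1, Th. 3].

Our results show that, on noisy data with $\beta_*<1$, no capacity assumption improves the exponent in [1] for a step-size sequence used at all times. Capacity can still help outside this scope: through averaging [20], through a schedule designed for a single terminal time [9], [10], or when the target lies in $\mathcal H_K$ [21]. We do not treat step sizes that depend on the current example, or losses of superquadratic growth.

## IV. Proof of Main Results

Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The letter $C$ denotes constants, independent of $t,k,n$ and $T$, that may change from line to line.

### A. Preliminary Lemmas

In Lemmas 1 and 3, each $\eta_t$ is assumed to be a bounded random variable. The first lemma is [1, Lemma 3] in conditional form.

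*Lemma 1:* Under Assumption 1, $\mathbb E_t\|f_{t+1}-f_t\|_K^2\le\Gamma\eta_t^2(\nu+\mathcal A(f_t))$. For every bounded $\mathcal F_t$-measurable $g\in\mathcal H_K$,
$$\mathbb E_t\|f_{t+1}-g\|_K^2\le\|f_t-g\|_K^2+2\eta_t\big(\mathcal A(g)-\mathcal A(f_t)\big)+\Gamma\eta_t^2\big(\nu+\mathcal A(f_t)\big).\tag{9}$$

For deterministic step sizes, taking $g=f_s$ and summing gives, for $s<s'$,
$$\mathbb E\|f_{s'}-f_s\|_K^2\le2\sum_{t=s}^{s'-1}\eta_t(\varepsilon_s-\varepsilon_t)+\Gamma\sum_{t=s}^{s'-1}\eta_t^2(\nu+\varepsilon_t).\tag{10}$$
If moreover $\Gamma\eta_t\le1$ for all $t$, then every fixed $g\in\mathcal H_K$ satisfies
$$\sum_{t=1}^T\eta_t\varepsilon_t\le\|g\|_K^2+2\mathcal A(g)\sum_{t=1}^T\eta_t+\Gamma\nu\sum_{t=1}^T\eta_t^2.\tag{11}$$

The next lemma finds a direction in which the noise never vanishes, while the product of displacement and drift is controlled by the excess error.

*Lemma 2:* Under Assumptions 1 and 2, there are $h\in\mathcal H_K$, $a_0\in\mathbb R$, $c_0\in(0,1]$ and $C_0>0$ such that $u(f)=\langle f,h\rangle_K-a_0$ satisfies, for every $f\in\mathcal H_K$,
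$$|u(f)|\le C_0\big(\sqrt{\mathcal A(f)}+\mathcal A(f)\big),\qquad\min\{|u(f)|,u(f)^2\}\le C_0\mathcal A(f),\tag{12}$$
$$\min\{|u(f)|,1\}\,\Big|\int V'(y,f(x))h(x)\,d\rho\Big|\le C_0\mathcal A(f),\tag{13}$$
$$\rho\{|V'(y,f(x))h(x)|\ge c_0\}\ge c_0.\tag{14}$$

Put $u_t=u(f_t)$. By the reproducing property,
$$u_{t+1}-u_t=-\eta_tV'(y_t,f_t(x_t))h(x_t).\tag{15}$$
For $0<\sigma\le1$, our test function is $\phi_\sigma(v)=\sigma(\sqrt{\sigma^2+v^2}-\sigma)$. It satisfies $0\le\phi_\sigma(v)\le\min\{\sigma|v|,v^2\}$.

*Lemma 3:* Under Assumptions 1 and 2, let $M\ge1$ and $c_M=\frac12c_0^3(1+4M^2)^{-3/2}$. If $\eta_t\le M\sigma$, then
$$\mathbb E_t\phi_\sigma(u_{t+1})-\phi_\sigma(u_t)\ge c_M\eta_t^2\mathbf 1_{\{|u_t|\le M\sigma\}}-C_0\eta_t\mathcal A(f_t).\tag{16}$$

The direct results rest on a bound for the excursions of the learning curve above a level.

*Lemma 4:* Under Assumption 1, let the step sizes be deterministic with $\eta_t\le2\eta_{t+1}$ for all $t$. For $s<T$ and $\ell\ge\varepsilon_s$,
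$$\sum_{t=s+1}^T\eta_t(\varepsilon_t-\ell)_+\le3\Gamma\sum_{t=s+1}^T\eta_t^2(\nu+\varepsilon_t)\mathbf 1_{\{\varepsilon_t>\ell\}}.\tag{17}$$

*Lemma 5:* Under Assumption 1, for $0<\beta\le1$, condition (3) is equivalent to $\mathcal B(T)=O(T^{-\beta/(\beta+1)})$. If $\mathcal B(T)=O(T^{-1/2})$, then $\mathcal A(f)=0$ for some $f\in\mathcal H_K$.

For deterministic step sizes, let $s_k$ be a minimizer of $\varepsilon_t$ over $I_k$, and let $J_k=\{s_k+1,\dots,2^{k+2}-1\}$. Then $s_0=1$, $\varepsilon_{s_k}\le2^{-k/2}Q_k$, and $I_{k+1}\subseteq J_k$.

### B. Proof of Theorem 1

In this proof, constants depend only on $\rho,V,K$ and $\bar\eta$.

*Bounding the Step Sizes:* Apply Lemma 3 with $\sigma=1$ and $M=\max\{\bar\eta,1\}$. By (12), $\mathbb P(|u_t|>M)\le C_0\varepsilon_t$. Since $\eta_t\le\bar\eta$,
$$\mathbb E\phi_1(u_{t+1})-\mathbb E\phi_1(u_t)\ge c_M\eta_t^2-C\eta_t\varepsilon_t\ge\tfrac12c_M\eta_t^2-C\varepsilon_t^2.$$
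Also $0\le\mathbb E\phi_1(u_t)\le C_0\varepsilon_t$ by (12). Summing gives, for all $s<s'$,
$$\sum_{t=s}^{s'-1}\eta_t^2\le C\Big(\varepsilon_{s'}+\sum_{t=s}^{s'-1}\varepsilon_t^2\Big).\tag{18}$$

*Bounding the Iterates:* Let $P_k=Q_k+Q_{k+1}+2^{-k/2}$. In the next display, sums run over $s_k\le t<s_{k+1}$, which comprises at most $2^{k+2}$ indices. We have $\sum\varepsilon_t^2\le P_k^2$ and $\varepsilon_{s_{k+1}}\le2^{-k/2}Q_{k+1}\le P_k^2$. Hence (18) and the Cauchy–Schwarz inequality give
$$\sum\eta_t^2\le CP_k^2,\qquad \varepsilon_{s_k}\sum\eta_t\le CP_k^2,\qquad\sum\eta_t^2\varepsilon_t\le\bar\eta\sum\eta_t\varepsilon_t\le CP_k^2.$$
By (10), $\mathbb E\|f_{s_{k+1}}-f_{s_k}\|_K\le CP_k$. Since $f_{s_0}=0$,
$$\mathbb E\|f_{s_n}\|_K\le C\Big(1+\sum_{k=0}^nQ_k\Big).$$

*Conclusion:* Let $n$ be the largest integer with $I_n\subseteq[1,T]$, so that $T<2^{n+2}$. Insert $f=f_{s_n}$ in (7) and take expectations:
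$$\sqrt T\,\mathcal B(T)\le\sqrt T\varepsilon_{s_n}+2\mathbb E\|f_{s_n}\|_K\le C\Big(1+\sum_{k=0}^nQ_k\Big).$$
If $\mathcal A(0)=0$, then $\mathcal B(T)=0$. Otherwise $Q_0=\mathcal A(0)$ is a positive constant and absorbs the term $1$. This proves the first inequality in (8). The second follows from the Cauchy–Schwarz inequality and $n+1\le\log_2(T+1)$. □

### C. Proof of Theorem 2

Clearly 3) implies 2). We use repeatedly that $\omega_t\le(T/t)^\gamma\omega_T$ for $t\le T$.

If 2) holds, then $Q_k\le C2^{k/2}\omega_{2^k}\le C2^{k(1/2-\gamma)}T^\gamma\omega_T$ for $2^k\le T$. Summing this geometric series in (8) gives 1).

Now assume 1), and take the step sizes in 3). By (7), for each $T$ there is a $g$ with $\mathcal A(g)\le C\omega_T$ and $\|g\|_K\le C\sqrt T\omega_T$. Since $2\gamma<1$, we have $\sum_{t\le T}\eta_t^j\le CT\omega_T^j$ for $j=1,2$. The right side of (11) is therefore at most $CT\omega_T^2$. Taking $T=2^{k+1}$ and keeping only the terms in $I_k$ on the left gives
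$$\ell_0:=\varepsilon_{s_k}\le C\omega_{2^k}.$$

Put $v_t=(\varepsilon_t-\ell_0)_+$. Apply (17) on $J_k$ and integrate over $\ell\in[\ell_0,\infty)$:
$$\frac12\sum_{t\in J_k}\eta_tv_t^2\le3\Gamma\sum_{t\in J_k}\eta_t^2(\nu+\ell_0+v_t)v_t.$$
As $3\Gamma\eta_t\le1/4$, the terms in $v_t^2$ on the right can be absorbed on the left. Thus $\sum_{J_k}\eta_tv_t^2\le C\sum_{J_k}\eta_t^2v_t$, and the Cauchy–Schwarz inequality yields
$$\sum_{t\in J_k}\eta_tv_t^2\le C\sum_{t\in J_k}\eta_t^3.$$
On $J_k$ we have $\eta_{2^k}/2\le\eta_t\le\eta_{2^k}$, so $\sum_{J_k}v_t^2\le C2^k\omega_{2^k}^2$. Since $\varepsilon_t\le\ell_0+v_t$, it follows that $Q_{k+1}^2\le C2^k\omega_{2^k}^2$. Therefore
$$T\mathcal M(T)^2\le\sum_{2^k\le T}Q_k^2\le C\sum_{2^k\le T}2^{k(1-2\gamma)}T^{2\gamma}\omega_T^2\le CT\omega_T^2,$$
which is 3). The last assertion follows from Lemma 5. □

### D. Proof of Theorem 3

*Excluding Large Steps:* By the hypothesis and (12), there is an $M_1$ such that the event
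$$\Omega_1=\{\mathcal A(f_t)\le M_1\omega_t\text{ and }|u_t|\le M_1\sqrt{\omega_t}\text{ for all }t\}$$
has positive probability. Call $t$ *large* if $c_0\eta_t>2M_1\sqrt{\omega_t}$. Let $H_t$ be the event that $t$ is large and $|V'(y_t,f_t(x_t))h(x_t)|\ge c_0$. By (15), no $H_t$ occurs on $\Omega_1$. By (14), $\mathbb P(H_t|\mathcal F_t)\ge c_0$ whenever $t$ is large. Lévy's conditional Borel–Cantelli lemma shows that, almost surely on $\Omega_1$, only finitely many $t$ are large.

Consequently, for some $M\ge1$, the inequalities
$$\mathcal A(f_t)\le M\omega_t,\qquad|u_t|\le M\sqrt{\omega_t},\qquad\eta_t\le M\sqrt{\omega_t}\tag{19}$$
hold for all $t$ on an event $\Omega$ of positive probability. Let $\tau$ be the first time at which (19) fails, and replace $\eta_t$ by $\eta_t\mathbf 1_{\{t<\tau\}}$. This is a bounded step-size rule, and it produces the same iterates on $\Omega$. We work with it from now on.

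*Bounding the Step Sizes:* Fix $k$, and put $\sigma^2=\omega_{2^k}$ and $W=\sum_{t\in I_k}\mathbb E\eta_t^2$. Then $\sum_{t\in I_k}\mathbb E\eta_t\le2^{k/2}\sqrt W$. For each $t\in I_k$, either $\eta_t=0$ or (19) holds at all times up to $t$. Summing (16) therefore gives
$$c_MW\le\mathbb E\big[\phi_\sigma(u_{2^{k+1}})-\phi_\sigma(u_{2^k})\big]+C\sigma^22^{k/2}\sqrt W.$$
The bracket vanishes if $\tau\le2^k$. Otherwise $u_{2^{k+1}}=u_{t+1}$ for $t=\min\{\tau,2^{k+1}\}-1\in I_k$, and $|u_t|\le M\sigma$. In both cases the bracket is at most
$$M\sigma^2+\sigma\max_{t\in I_k}|u_{t+1}-u_t|.$$
By Lemma 1 and (19), $\sum_{t\in I_k}\mathbb E(u_{t+1}-u_t)^2\le CW$, so the maximum has expectation at most $C\sqrt W$. Hence
$$W\le C\big(\sigma^2+\sigma\sqrt W+\sigma^22^{k/2}\sqrt W\big).$$
It follows that $\sqrt W\le C(\sigma+2^{k/2}\sigma^2)\le CP_k$, where now $P_k=2^{k/2}\omega_{2^k}+2^{-k/2}$.

*Conclusion:* Sum (9) over $I_k$ with $g=f_{2^k}$ and use (19):
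$$\mathbb E\|f_{2^{k+1}}-f_{2^k}\|_K^2\le C\big(\sigma^22^{k/2}\sqrt W+W\big)\le CP_k^2.$$
Thus $\mathbb E\|f_{2^n}\|_K\le C\sum_{k<n}P_k$. Insert $f_{2^n}$ in (7) and integrate over $\Omega$:
$$\mathbb P(\Omega)\,\mathcal B(2^n)\le M\omega_{2^n}+2^{1-n/2}\,\mathbb E\|f_{2^n}\|_K\le C2^{-n/2}\sum_{k\le n}P_k.$$
Since $\omega_t$ is nonincreasing and $\omega_1>0$, the last sum is at most $C\sum_{t\le2^n}\omega_t/\sqrt t$. The monotonicity of $\mathcal B$ extends the bound to all $T$. □

*Proof of Corollary 4:* Take $\omega_t=t^{-\beta/(\beta+1)}$ in case 1) and $\omega_t=t^{-1/2}(1+\log t)^{-2}$ in case 2). If the limit superior were finite with positive probability, Theorem 3 and Lemma 5 would contradict the hypothesis.

For deterministic step sizes, suppose that $\varepsilon_t=O(\omega_t)$. By (14), (15) and (12),
$$c_0^2\eta_t\le\mathbb E|u_{t+1}-u_t|\le C(1+\varepsilon_t+\varepsilon_{t+1}),$$
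so the step sizes are bounded. Theorem 1, with $Q_k\le C2^{k/2}\omega_{2^k}$, and Lemma 5 give the same contradiction. □

### E. Proof of Theorem 5

*Sufficiency:* We show, for every $\theta\in(0,1)$ and all large $T$, that
$$\varepsilon_T\le C\big(\mathcal D(T^{\theta-1})+\nu T^{-\min\{\theta,1-\theta\}}\log T\big).\tag{20}$$
Let $T\in I_{k+1}$ and $\ell_0=\varepsilon_{s_k}$. The left side of (11) is at least a constant times $T^{1-\theta}\ell_0$. Minimizing over $g$ shows that $\ell_0$ obeys the bound in (20).

Put
$$m=\max_{t\in J_k}\varepsilon_t,\qquad\delta=3\Gamma\eta_{2^k}(\nu+m),\qquad\Lambda(\ell)=\sum_{t\in J_k}\eta_t(\varepsilon_t-\ell)_+.$$
We may assume $m>0$. By (17), $\Lambda(\ell)\le-\delta\Lambda'(\ell)$ for $\ell\ge\ell_0$, where $\Lambda'$ is the right derivative. Since $-\Lambda'\le2^{k+2}\eta_{2^k}$, this gives
$$\Lambda(\ell)\le\delta2^{k+2}\eta_{2^k}e^{-(\ell-\ell_0)/\delta},\qquad \ell\ge\ell_0.$$
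On the other hand, $\Lambda(m-\delta)\ge\delta\eta_{2^k}/4$. Whether or not $m-\delta\ge\ell_0$, we obtain $m\le\ell_0+(k+5)\delta$. For large $k$ we have $3\Gamma(k+5)\eta_{2^k}\le1/2$, and so $m\le2\ell_0+C\nu k2^{-k\theta}$. This proves (20).

Under the hypotheses of the theorem, either $\nu=0$ or $(1-\theta)\beta<\min\{\theta,1-\theta\}$. Hence (3) and (20) give the stated rate.

*Necessity:* This part uses only $\eta_t\le Ct^{-\theta}$, and it allows $\theta=0$ when $\nu=0$. If $\varepsilon_t\le Ct^{-(1-\theta)\beta}$, then (10) gives
$$\mathbb E\|f_{2^{k+1}}-f_{2^k}\|_K^2\le C\big(2^{k(1-\theta)(1-\beta)}+\nu2^{k(1-2\theta)}\big)\le C2^{k(1-\theta)(1-\beta)}.$$
As $\beta<1$, Minkowski's inequality yields $\mathbb E\|f_{2^n}\|_K^2\le C2^{n(1-\theta)(1-\beta)}$. With $\lambda_n=2^{-n(1-\theta)}$,
$$\mathcal D(\lambda_n)\le\varepsilon_{2^n}+\lambda_n\mathbb E\|f_{2^n}\|_K^2\le C\lambda_n^\beta.$$
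Condition (3) follows because $\mathcal D$ is nondecreasing. □

*Proof of Corollary 6:* In case 1), (20) shows that the exponent is at least $\min\{\theta,(1-\theta)\beta_*\}$. If $\theta>\beta_*/(\beta_*+1)$, a larger exponent would contradict Theorem 5 for $\beta$ slightly above $\beta_*$. If $\theta\le\beta_*/(\beta_*+1)<1/2$, an exponent above $\theta$ would contradict (18) with $s=1$ and $s'=T$, whose left side has order $T^{1-2\theta}$. Optimizing over $\theta$ gives $\beta_*/(\beta_*+1)$, and by Corollary 4 no sequence does better.

In case 2), (20) gives an exponent of at least $(1-\theta)\beta_*$ for each $\theta\in(0,1)$. The necessity argument with $\theta=0$ excludes exponents above $\beta_*$. □

## Appendix

*Proof of Proposition 1:* In every case, $\rho(\cdot|x)$ fails to be a point mass for $x$ in a set of positive measure. So there are rationals $q<q'$, a $\delta>0$, and a set $X_0$ of positive measure on which $\{y\le q\}$ and $\{y\ge q'\}$ both have conditional probability at least $\delta$. In case 2), and in case 4) with $p=1$, choose $X_0$ inside the set named in the hypothesis.

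Every $a$ is at distance at least $(q'-q)/2$ from one of these two half-lines, which gives (6) for $|y-a|^p$. For the classification losses, a label with $ya\le0$ has $|V'(y,a)|\ge1/2$, which gives (6) again.

Let $f_*(x)$ be the minimizer of $\psi_x$ for $x\in X_0$. Two elementary facts give (4) and (5) with $\alpha=1/2$.

- If $\psi\ge0$ has an $L'$-Lipschitz derivative, then $|\psi'|^2\le2L'\psi$.
- If $\psi$ is convex, $\psi(a_*)=0$, and $\psi(a)\ge c(a-a_*)^2$ for $|a-a_*|\le\delta'$, then $\psi(a)\ge c\delta'|a-a_*|$ for $|a-a_*|\ge\delta'$.

In case 1), $\psi_x'$ is $2$-Lipschitz for every $x$, and $f_*$ is bounded on $X_0$. There the second derivative is $2$ for least squares, $e^a/(1+e^a)^2$ for the logistic loss, and at least $2\delta$ for the squared hinge loss. Both facts apply.

In case 4), $f_*$ is bounded because $Y$ is. For $p>1$,
$$\psi_x''(a)=p(p-1)\int|y-a|^{p-2}\,d\rho(y|x)$$
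is uniformly bounded above, and uniformly bounded below on bounded intervals. For $p=1$, $\psi_x''$ is twice the conditional density. Again both facts apply.

In case 3), the minimizers of all the $\psi_x$ lie in one compact subinterval of $(-1,1)$. On a slightly larger compact subinterval, $\psi_x''$ lies between two positive constants. Outside it, $\psi_x(a)\ge c(1+|a|)$ and $|\psi_x'(a)|\le C(1+|a|)$. This gives (4) and (5) with $\alpha=1/2$.

In case 2), take $\alpha=0$. Then (4) holds because $|\psi_x'|\le1$. Shrink $X_0$ and $\delta$ so that $\delta\le|f_\rho|\le1-\delta$ on $X_0$. There $\psi_x$ is piecewise linear, it is minimized at $\operatorname{sign}f_\rho(x)$, and all its slopes have modulus at least $\delta/2$. This gives (5). □

*Proof of Lemma 1:* By Assumption 1, $\sqrt{1+V(y,\cdot)}$ is Lipschitz uniformly in $y$. So $V$ and $V'$ are bounded when their second argument is bounded, and each $f_t$ is a bounded random variable. Assumption 1 also gives
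$$\mathbb E_t\|f_{t+1}-f_t\|_K^2\le\eta_t^2\kappa^2\big(a_V\mathcal E(f_t)+b_V\big)\le\Gamma\eta_t^2\big(\nu+\mathcal A(f_t)\big).$$
By the reproducing property and convexity,
$$\langle f_{t+1}-f_t,f_t-g\rangle_K\le\eta_t\big[V(y_t,g(x_t))-V(y_t,f_t(x_t))\big].$$
Expanding $\|f_{t+1}-g\|_K^2$ and applying $\mathbb E_t$ gives (9). □

*Proof of Lemma 2:* Choose $x_0$ in the support of the restriction of $\rho_X$ to $X_0$. Intersecting $X_0$ with a small ball around $x_0$, we may assume that $K(x_0,\cdot)>0$ on $X_0$. Define
$$h=\int_{X_0}K_x\,d\rho_X,\qquad a_0=\int_{X_0}f_*\,d\rho_X,$$
so that $u(f)=\int_{X_0}(f-f_*)\,d\rho_X$. Since $h(x_0)>0$, we have $\int_{X_0}h\,d\rho_X=\|h\|_K^2>0$. Hence $\rho_X\{x\in X_0:|h(x)|\ge\delta\}\ge\delta$ for some $\delta\in(0,1]$. Together with (6), this proves (14) with $c_0=\delta/L$.

Write $A=\mathcal A(f)$. By (5), (4) and Jensen's inequality,
$$|u(f)|\le L(A^{1-\alpha}+A),$$
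$$\Big|\int V'(y,f(x))h(x)\,d\rho\Big|=\Big|\int\psi_x'(f(x))h(x)\,d\rho_X\Big|\le L\|h\|_\infty(A^\alpha+A).$$
If $A\le1$, these bounds are at most $2LA^{1-\alpha}\le2L\sqrt A$ and $2L\|h\|_\infty A^\alpha$, respectively. If $A>1$, they are at most $2LA$ and $2L\|h\|_\infty A$. In both cases (12) and (13) follow. □

*Proof of Lemma 3:* We have $|\phi_\sigma'(v)|\le\min\{|v|,1\}$ and $\phi_\sigma''(v)=(1+v^2/\sigma^2)^{-3/2}$. With $d=u_{t+1}-u_t$, write
$$\phi_\sigma(u_t+d)-\phi_\sigma(u_t)=\phi_\sigma'(u_t)d+R(d).$$
By (15) and (13), $\mathbb E_t[\phi_\sigma'(u_t)d]\ge-C_0\eta_t\mathcal A(f_t)$. By convexity, $R$ is nonnegative, and it is nondecreasing in $|d|$ on each half-line.

Suppose that $|u_t|\le M\sigma$. Every point within $c_0\eta_t$ of $u_t$ then has modulus at most $2M\sigma$. Taylor's formula and the monotonicity of $R$ give
$$R(d)\ge\tfrac12c_0^2\eta_t^2(1+4M^2)^{-3/2}\quad\text{whenever }|d|\ge c_0\eta_t.$$
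By (14), this event has conditional probability at least $c_0$, which proves (16). □

*Proof of Lemma 4:* Split $\{t\in(s,T]:\varepsilon_t>\ell\}$ into maximal runs of consecutive integers. For a run $\{i+1,\dots,j\}$, we have $\varepsilon_i\le\ell<\varepsilon_{i+1}$. Apply (10) from $i$ to $j+1$. Its left side is nonnegative, so
$$2\sum_{t=i+1}^j\eta_t(\varepsilon_t-\ell)\le2\sum_{t=i}^j\eta_t(\varepsilon_t-\varepsilon_i)\le\Gamma\sum_{t=i}^j\eta_t^2(\nu+\varepsilon_t)\le5\Gamma\sum_{t=i+1}^j\eta_t^2(\nu+\varepsilon_t).$$
The last step holds because the term with $t=i$ is at most four times the next one. Summing over the runs gives (17). □

*Proof of Lemma 5:* Put $r=\beta/(\beta+1)$. If (3) holds, take $\lambda=T^{r-1}$ in (7). Conversely, if $\mathcal B(T)=O(T^{-r})$, there are $g_T$ with $\mathcal A(g_T)\le CT^{-r}$ and $\|g_T\|_K^2\le CT^{1-2r}$. Then $\mathcal D(T^{r-1})\le CT^{-r}=C(T^{r-1})^\beta$, and (3) follows by monotonicity.

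If $r=1/2$, the sequence $g_T$ is bounded and has a weak limit point $g$. The functional $\mathcal A$ is convex and continuous on $\mathcal H_K$, hence weakly lower semicontinuous. So $\mathcal A(g)=0$. □

*Proof of the Claims in Example 3:* Here
$$\mathcal A(f)=\tfrac12\log(1+e^{-f(1)})+\tfrac12\log\cosh(f(2)/2).$$
Every $f$ satisfies $\|f\|_K\ge\frac14\log T$ or $\mathcal A(f)\ge\frac12\log(1+T^{-1/4})$. This gives the lower bound for $\mathcal B(T)$.

Since $f_t(1)\ge0$, a visit to $x=1$ at time $t$ increases $e^{f_t(1)}$ by at least $\eta_t/2$. Thus $e^{f_T(1)}\ge\eta_T(1+N)/2$, where $N$ is binomial with parameters $T-1$ and $1/2$. As $\mathbb E(1+N)^{-1}\le2/T$, we get $\mathbb Ee^{-f_T(1)}\le4T^{-1/2}$.

Put $a=f_t(2)$ and $\chi_t=\cosh a-1\ge\log\cosh(a/2)$. A visit to $x=2$ replaces $a$ by $a-d+\eta_ty_t/2$, where $d=\frac12\eta_t\tanh(a/2)$ lies between $0$ and $a$. Taylor's formula gives
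$$\cosh(a-d)\le\cosh a-d\sinh a+\tfrac12d^2\cosh a\le1+(1-3\eta_t/8)\chi_t.$$
Averaging over $y_t$ multiplies $\cosh(a-d)$ by $\cosh(\eta_t/2)\le1+\eta_t^2/7$. A visit has probability $1/2$, so
$$\mathbb E\chi_{t+1}\le(1-\eta_t/10)\,\mathbb E\chi_t+\eta_t^2/14.$$
Induction from $t=100$, with $C\ge2$ large enough, gives $\mathbb E\chi_t\le Ct^{-1/2}$. Hence $\varepsilon_T=O(T^{-1/2})$. □

## References

[1] J. Lin and D.-X. Zhou, "Online learning algorithms can converge comparably fast as batch learning," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 6, 2018.

[2] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge Univ. Press, 2014.

[3] J. Lin, A. Rudi, L. Rosasco, and V. Cevher, "Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces," *Appl. Comput. Harmon. Anal.*, vol. 48, 2020.

[4] F. Cucker and D.-X. Zhou, *Learning Theory: An Approximation Theory Viewpoint*. Cambridge Univ. Press, 2007.

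[5] A. Agarwal, M. J. Wainwright, P. L. Bartlett, and P. K. Ravikumar, "Information-theoretic lower bounds on the oracle complexity of convex optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2009.

[6] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. Conf. Learn. Theory*, 2019.

[7] G. Kornowski and O. Shamir, "Gradient descent's last iterate is often (slightly) suboptimal," arXiv:2604.13870, 2026.

[8] W. Ou, A. Paudice, and X. Wang, "Nearly tight almost sure convergence rates for the last iterate of SGD," arXiv:2611.24151, 2026.

[9] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," in *Proc. Adv. Neural Inf. Process. Syst.*, 2019.

[10] J. Wu, D. Zou, V. Braverman, Q. Gu, and S. M. Kakade, "Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression," in *Proc. Int. Conf. Mach. Learn.*, 2022.

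[11] Y. Lei, L. Shi, and Z.-C. Guo, "Convergence of unregularized online learning algorithms," *J. Mach. Learn. Res.*, vol. 18, 2018.

[12] Y. Lei and D.-X. Zhou, "Convergence of online mirror descent," *Appl. Comput. Harmon. Anal.*, vol. 48, 2020.

[13] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[14] A. Neubauer, "On converse and saturation results for Tikhonov regularization of linear ill-posed problems," *SIAM J. Numer. Anal.*, vol. 34, 1997.

[15] D. Brézis, "Classes d'interpolation associées à un opérateur monotone," *C. R. Acad. Sci. Paris*, vol. 276, 1973.

[16] G. Kerkyacharian and D. Picard, "Minimax or maxisets?" *Bernoulli*, vol. 8, 2002.

[17] S. Yaida, "Fluctuation-dissipation relations for stochastic gradient descent," in *Proc. Int. Conf. Learn. Represent.*, 2019.

[18] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. Int. Conf. Mach. Learn.*, 2013.

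[19] F. John and L. Nirenberg, "On functions of bounded mean oscillation," *Commun. Pure Appl. Math.*, vol. 14, 1961.

[20] A. Dieuleveut and F. Bach, "Nonparametric stochastic approximation with large step-sizes," *Ann. Statist.*, vol. 44, 2016.

[21] Z.-C. Guo and L. Shi, "Fast and strong convergence of online learning algorithms," arXiv:1710.03600, 2017.
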